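\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools,enumerate}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title[Sharp balance conditions under unknown volatility]{Sharp balance conditions in CLT for the drift parameter of diffusions with unknown volatility observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multidimensional process with parametric drift and unspecified stochastic volatility of regularity $H\in[0,1/2]$ is observed $n$ times with step $\Delta\to0$. We show that conditions of the form $n\Delta^p\to0$, which can be removed in parametric models, are then unavoidable, and we find the exact exponents. The information about the drift parameter is a step function of the sampling rate. It can drop only at $n\Delta^{k+1+2H}\asymp1$, $k=2,3,\dots$, and its values are given by projections built from derivatives and Lie brackets of the drift. An explicit estimator attains each level, and the sampling term in its Wasserstein bound is matched by a lower bound for all estimators. The lower bound comes from an exact aliasing construction: a change of volatility can hide a change of a nonlinear drift.
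\end{abstract}

\maketitle

\section{Introduction}

Consider the $\R^d$-valued process
\begin{equation}\label{sde}
X_0=0,\qquad dX_t=b_\theta(X_t)\,dt+\sigma_t\,dW_t,\qquad b_\theta=b_0+G\theta .
\end{equation}
Here $W$ is a Brownian motion, $b_0:\R^d\to\R^d$ and $G:\R^d\to\R^{d\times m}$ are known, and $\theta$ is an unknown point of a compact convex set $\Theta\subset\R^m$. The data are $X_{t_0},\dots,X_{t_n}$, where $t_i=i\Delta$, $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Central limit theorems for estimators of $\theta$ usually carry a further hypothesis $n\Delta^p\to0$, called a \emph{balance condition}. We ask when such a condition is imposed by the data, whatever the estimator.

Write $d_W(Y,Y')=\sup|E\varphi(Y)-E\varphi(Y')|$, the supremum being over $1$-Lipschitz functions $\varphi$. For the scalar Ornstein--Uhlenbeck (OU) process with $\sigma=1$, Es-Sebaiy, Alazemi and Al-Foraih \cite{EAA} give bounds on the distance $d_W$ to the normal limit of orders
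\[
T^{-1/2}+\Delta^2\qquad\text{and}\qquad T^{-1/2}+\sqrt{n\Delta^3}
\]
for the approximate minimum contrast and maximum likelihood estimators, respectively. The first bound needs no balance condition, but the estimator relies on the value of $\sigma$. The second estimator does not use $\sigma$, and its bound needs $n\Delta^3\to0$. This suggests that a balance condition may be the price of not knowing the volatility. The closest earlier results are the following.
\begin{itemize}
\item For parametric diffusions, Florens-Zmirou \cite{FZ} and Yoshida \cite{Y} work under $n\Delta^3\to0$. Kessler \cite{K} and Uchida and Yoshida \cite{UY} reach $n\Delta^p\to0$ for any prescribed $p$. S\o rensen \cite{S} gives a general efficiency theory for such estimators.
\item Gobet \cite{Go} proves local asymptotic normality with no balance condition.
\item Nguyen \cite{N} proves that the exact maximum likelihood estimator is efficient whenever $\Delta$ decays polynomially. He also shows that the balance condition of a particular approximate estimator is sharp for that estimator.
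\item Es-Sebaiy and Chen \cite{EC} extend the first bound above, in a form that still needs no balance condition, to moment estimators for other Gaussian processes.
\end{itemize}
In these works the noise is specified up to finitely many parameters, and a balance condition reflects only the method. We leave $\sigma$ unspecified.

Throughout, $b_0$ and $G$ are smooth, their derivatives of positive order are bounded, and
\begin{equation}\label{diss}
x\cdot b_\theta(x)\le C-c|x|^2,\qquad x\in\R^d,\ \theta\in\Theta,
\end{equation}
for some $c,C>0$. Fix $H\in[0,1/2]$, $L>0$ and $\Lambda>1$. A progressively measurable $d\times d$ process $\sigma$, on any filtered space on which $W$ is a Brownian motion, is \emph{admissible} if
\begin{equation}\label{adm}
\Lambda^{-1}\Id\le\sigma_t\sigma_t^\top\le\Lambda\,\Id,\qquad
\int_0^SE|\sigma_{t+u}-\sigma_t|^2dt\le LSu^{2H}\quad(S\ge1,\ 0<u\le1).
\end{equation}
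Let $\PP_\theta$ be the set of models \eqref{sde} with admissible volatility. For $H=0$ and large $L$ the second condition is void. The value $H=1/2$ accommodates It\^o semimartingales with bounded characteristics. Intermediate values accommodate rough volatility, whose regularity is measured in this Besov sense in \cite{GJR}.

For vector fields put $\mathrm{ad}_bV=(\nabla V)b-(\nabla b)V$. For a pair $a=(\alpha,j)$, formed by a multi-index with $|\alpha|\ge2$ and an integer $j\ge0$, put
\[
w(a)=|\alpha|+2j,\qquad V_a=\mathrm{ad}_b^{\,j}\,\partial^\alpha b .
\]
For $k\geq1$ let
\[
\mathcal A_k=\{a:w(a)\le k\},\qquad \mathcal V_k(x)=\mathrm{span}\{V_a(x):a\in\mathcal A_k\}.
\]
When $b=b_\theta$, let $\Pi_k(\theta,x)$ be the orthogonal projection onto $\mathcal V_k(x)^\perp$. Fix an interior point $\theta_0$ of $\Theta$, and let $\mu$ be the invariant law of \eqref{sde} for $\theta=\theta_0$ and $\sigma=\Id$. The two quantities that govern the problem are
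\begin{equation}\label{Ik}
\I_k=\int G(x)^\top\Pi_k(\theta_0,x)G(x)\,\mu(dx),\qquad r_k=\sqrt{n\Delta^{k+1+2H}}.
\end{equation}
Since $\mathcal V_1=\{0\}$, the matrix $\I_1$ is the Fisher information for known volatility, and $\I_1\ge\I_2\ge\cdots$.

We call $\theta_0$ \emph{$k$-regular} if $\Pi_k$ is continuous at $(\theta_0,x)$ for almost every $x$. This always holds for $k=1$. For analytic $b_0,G$ it holds outside the zero set of a nonzero polynomial in $\theta_0$, as one sees from a largest minor of $(V_a)_{a\in\mathcal A_k}$ that does not vanish identically. A \emph{local sequence} is a sequence $P_n\in\PP_{\theta_n}$ with $\theta_n\to\theta_0$ and
\begin{equation}\label{local}
\frac1n\sum_{i<n}E|A_i-\Id|\to0,\qquad A_i=E\Big[\frac1\Delta\int_{t_i}^{t_{i+1}}\sigma_t\sigma_t^\top dt\,\Big|\,\mathcal F_{t_i}\Big].
\end{equation}

Our results are as follows. If $\theta_0$ is $k$-regular and $\I_k$ is invertible, an explicit estimator satisfies, along every local sequence,
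\begin{equation}\label{intro-up}
d_W\big(\sqrt T(\widehat\theta_{n,k}-\theta_n),\mathcal N(0,\I_k^{-1})\big)\le Cr_{k+1}+o(1)
\end{equation}
(Theorem \ref{upper}). If moreover $\I_{k+1}\ne\I_k$, then \emph{every} estimator $\bar\theta_n$ satisfies, along some local sequence,
\begin{equation}\label{intro-low}
d_W\big(\sqrt T(\bar\theta_n-\theta_n),\mathcal N(0,\I_k^{-1})\big)\ge c\min(1,r_{k+1})
\end{equation}
(Theorem \ref{lower}). So the optimal covariance is $\I_k^{-1}$ from $r_k\asymp1$ until $r_{k+1}\asymp1$. Theorem \ref{sharp} deduces necessary and sufficient conditions for efficient estimation and for $\sqrt T$-consistency. Theorem \ref{alias} shows that a nonlinear drift can fail to be identifiable at every small $\Delta$, even from an infinite sample.

\begin{remark}
For OU processes all the $\I_k$ are equal. For a scalar analytic drift that is not affine, $\I_2=0$. Efficient estimation is then possible if and only if $n\Delta^{3+2H}\to0$, and for $H=0$ no estimator avoids the term $\sqrt{n\Delta^3}$ that appears in \cite{EAA}. In higher dimension every exponent $k+1+2H$ occurs; see Remark \ref{examples}.
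\end{remark}

Several ingredients are borrowed. Projecting a score off nuisance directions is the standard principle of semiparametric theory \cite{BKRW}. Repeated one-step corrections are used for diffusions in \cite{KU}. Giving the drift weight two in a bracket comes from hypoelliptic theory \cite{RS}. Flows on Wiener space go back to \cite{C}, and the dependence of a backward equation on its filtration is studied in utility theory by Skiadas \cite{Sk}. The classical aliasing of linear systems \cite{P,HS} has a different cause, namely the branches of the matrix logarithm.

Section 2 collects the tools. Section 3 constructs the estimator, Section 4 gives the aliasing construction, and Section 5 proves the lower bounds and the sharp conditions.

\section{Preliminaries}

Constants $c,C>0$ may vary between occurrences. They do not depend on $n$, $\Delta$, $\theta$ or the admissible volatility, and $n$ is taken large when needed. We write $Y=O_*(\varepsilon)$ if $\|Y\|_{L^q}\le C_q\varepsilon$ for all $q<\infty$, with the same uniformity.

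\medskip
\noindent$\bullet$ \textbf{Expansion along the flow.}
Let $b$ be smooth with bounded derivatives of positive order. Fix $x\in\R^d$ and $\Delta\le1$. On $[0,1]$ solve
\[
\dot\phi_t=\Delta\, b(\phi_t),\quad\phi_0=x,\qquad \dot R_t=-\Delta R_t\nabla b(\phi_t),\quad R_0=\Id,
\]
and set
\begin{align*}
f(t,u)&=\sqrt\Delta\,\big[b(\phi_t+\sqrt\Delta u)-b(\phi_t)\big],\\
\rho(t,u)&=R_t\big[b(\phi_t+\sqrt\Delta u)-b(\phi_t)-\sqrt\Delta\,\nabla b(\phi_t)u\big].
\end{align*}
Then $|R_t-\Id|\le C\Delta$, $f(t,0)=0$ and $|\nabla_uf|\le C\Delta$. If a process $X$ starts at $x$ and has drift $b$, then $(X_{t\Delta}-\phi_t)/\sqrt\Delta$ has drift $f$. Whenever $U_0=0$ and $dU_t=f(t,U_t)dt+dM_t$ for a continuous semimartingale $M$, the product rule gives
\begin{equation}\label{duhamel}
R_1U_1=\sqrt\Delta\int_0^1\rho(t,U_t)\,dt+\int_0^1R_t\,dM_t .
\end{equation}

\begin{lemma}\label{taylor}
For $a=(\alpha,j)$ let $\pi_a(t,u)=t^ju^\alpha/(j!\,\alpha!)$. For every $k\ge1$,
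\[
\rho(t,u)=\sum_{a\in\mathcal A_k}\Delta^{w(a)/2}\pi_a(t,u)V_a(x)+\rho_k(t,u),
\]
where $\rho_k(t,0)=0$ and $|\nabla_u\rho_k(t,u)|\le C\Delta^{(k+1)/2}(1+|x|+|u|)^C$. If $b$ is bounded, $|x|$ can be omitted.
\end{lemma}

\begin{proof}
Taylor's formula in $u$ gives the terms $\Delta^{|\alpha|/2}u^\alpha R_t\partial^\alpha b(\phi_t)/\alpha!$, $2\le|\alpha|\le k$, and a remainder with gradient $O(\Delta^{(k+1)/2}|u|^k)$. For any smooth field $V$,
\[
\frac{d}{dt}R_tV(\phi_t)=\Delta R_t(\mathrm{ad}_bV)(\phi_t).
\]
Use this to expand $R_t\partial^\alpha b(\phi_t)$ in $t$ to order $\lfloor(k-|\alpha|)/2\rfloor$. Each new remainder has weight at least $k+1$. Finally $|\phi_t|\le C(1+|x|)$, and each $V_a$ grows at most polynomially and is bounded if $b$ is.
\end{proof}

\noindent$\bullet$ \textbf{Ergodic averages.}
For $\sigma=\Id$ and $\theta=\theta_0$, condition \eqref{diss} implies that the invariant law $\mu$ is unique, has a positive density, and is the limit in total variation of the law of $X_t$; see \cite{MT}. A general admissible volatility need not be ergodic, and we use the next lemma instead. A \emph{block} is a set of $n'$ consecutive indices in $\{1,\dots,n-1\}$ with $T'=n'\Delta\ge1$.

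\begin{lemma}\label{ergodic}
\begin{enumerate}[(i)]
\item $X_t=O_*(1)$, uniformly in $t$.
\item For each ball $O$ there is $c>0$ such that, for every block and every $q\geq1$,
\[
P\Big(\frac1{n'}\sum_i\mathbf 1_O(X_{t_i})<c\Big)\le C_q\big(T'^{-1/2}+\Delta^{1/2}\big)^q .
\]
\item Along a local sequence, $\mu_n=n^{-1}\sum_{i<n}\delta_{X_{t_i}}$ converges weakly to $\mu$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By It\^o's formula, \eqref{diss} and \eqref{adm}, we have $\frac d{dt}E|X_t|^{2q}\le C_q-c_qE|X_t|^{2q}$ for integers $q\ge1$.

(ii) Let $O$ have centre $z$ and radius $2r$. Put $s=|x-z|$ and $e=(x-z)/s$. Take a smooth function $\psi(x)=\psi_0(s)$, constant near $z$, with $\psi_0'(s)=1+\exp(\lambda(s_0-s))$ for $s\ge r$. With $A=\sigma_t\sigma_t^\top$, the drift of $\psi(X_t)$ at $X_t=x$ is
\[
\psi_0'(s)\Big[b_\theta(x)\cdot e+\frac{\mathrm{tr}A-e^\top Ae}{2s}\Big]+\frac12\psi_0''(s)\,e^\top Ae .
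\]
The bracket is at most some $K>0$ for $s\ge r$. It is at most $-1$ for $s\ge s_0$, if $s_0$ is large. With $\lambda=2\Lambda(2K+1)$ the drift is therefore at most $-1$ for all $s\ge r$. Hence it is everywhere at most $-1+C\chi(x)$, for a Lipschitz function $0\le\chi\le\mathbf 1_O$. Since $\nabla\psi$ is bounded, It\^o's formula over the block gives
\[
\frac C{n'}\sum_i\chi(X_{t_i})\ge1+O_*(T'^{-1/2})+O_*(\Delta^{1/2}).
\]
Markov's inequality proves (ii).

(iii) Let $\mathcal L$ be the generator for $(\theta_0,\Id)$ and let $\psi\in C_c^\infty$. By It\^o's formula,
\[
E[\psi(X_{t_{i+1}})-\psi(X_{t_i})\mid\mathcal F_{t_i}]=\Delta\,(\mathcal L\psi(X_{t_i})+\varepsilon_i),
\]
where $E|\varepsilon_i|\le C(\sqrt\Delta+|\theta_n-\theta_0|+E|A_i-\Id|)$. Sum over $i$ and divide by $T$. The martingale part is $O_*(T^{-1/2})$, so $\int\mathcal L\psi\,d\mu_n\to0$ in $L^1$. By (i) the laws of the random measures $\mu_n$ are tight. Using a countable dense family of test functions, any limit in law satisfies almost surely $\int\mathcal L\psi\,d\mu'=0$ for all $\psi\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, a probability measure with this property is invariant. Thus $\mu'=\mu$.
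\end{proof}

\noindent$\bullet$ \textbf{Backward equations and Malliavin derivatives.}
Let $B$ be a $d$-dimensional Brownian motion on $[0,1]$. Write $E_t$ for conditional expectation in its augmented filtration and $D$ for the Malliavin derivative. For $\eta\in L^2$ there is a unique square integrable adapted pair $(U,Z)$ with
\begin{equation}\label{bsde}
dU_t=f(t,U_t)\,dt+Z_t\,dB_t,\qquad U_1=\eta .
\end{equation}
It depends continuously on $\eta$ and $f$, and $U_0$ is deterministic \cite{PP,EPQ}. If $\eta\in\mathbb D^{1,2}\cap L^4$, then $(D_sU_t)_{t\ge s}$ solves the linearized equation with terminal value $D_s\eta$, and $Z_s=D_sU_s$ \cite[Proposition 5.3]{EPQ}.

A linear equation $dY_t=J_tY_tdt+d(\text{martingale})$ with bounded adapted $J$ gives $Y_t=E_t[K_tK_1^{-1}Y_1]$, where $\dot K=JK$ and $K_0=\Id$. Therefore
\begin{equation}\label{Z}
Z_s=E_s[K_sK_1^{-1}D_s\eta],\qquad\dot K_t=\nabla_uf(t,U_t)K_t .
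\end{equation}
The difference of two solutions of \eqref{bsde} also solves a linear equation, with $|J|\le C\Delta$. So
\begin{equation}\label{stab}
|U_t-U'_t-E_t(\eta-\eta')|\le C\Delta\,\|\eta-\eta'\|_{L^\infty}.
\end{equation}

\section{Projected approximate likelihood estimator}

Fix $k\ge1$. For $\vartheta\in\Theta$, form $\phi,R,\rho$ from $b=b_\vartheta$ and the starting point $x$, and define
\[
\Psi_\vartheta(x,x')=\sqrt\Delta\,R_1u-\Delta\int_0^1\rho(t,\sqrt t\,u)\,dt,\qquad u=\frac{x'-\phi_1}{\sqrt\Delta}.
\]
This is a corrected form of the Euler residual $x'-x-\Delta\, b_\vartheta(x)$. We weight it by $p_\vartheta(x)=\Pi_k(\vartheta,x)G(x)$, which satisfies
\begin{equation}\label{orth}
p_\vartheta^\top G=p_\vartheta^\top p_\vartheta,\qquad p_\vartheta^\top V_a=0\quad(a\in\mathcal A_k).
\end{equation}
For a block put
\[
\widehat\I=\frac1{n'}\sum_i(p_\vartheta^\top p_\vartheta)(X_{t_i}),\qquad
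\widehat S=\frac1{T'}\sum_ip_\vartheta(X_{t_i})^\top\Psi_\vartheta(X_{t_i},X_{t_{i+1}}).
\]
The \emph{update of order $k$} replaces $\vartheta$ by the point of $\Theta$ nearest to $\vartheta+\widehat\I^{-1}\widehat S$. It leaves $\vartheta$ unchanged if $\widehat\I$ is singular.

Let $n_0=\lceil n\max(T^{-1/2},\Delta^{1/2})\rceil$ and $T_0=n_0\Delta$, so that $n_0/n\to0$. Split $\{1,\dots,n-1\}$ into $k+2$ blocks of size $n_0$, followed by one final block. Start from any fixed point of $\Theta$. Apply the update of order $1$ on the first block, and the update of order $k$ on each later block. Call the successive values $\vartheta_1,\dots,\vartheta_{k+3}$, and set $\widehat\theta_{n,k}=\vartheta_{k+3}$. This estimator does not depend on $\theta_0$, $H$, $L$ or $\Lambda$.

\begin{lemma}\label{score}
Let $P\in\PP_\theta$, and let $\vartheta\in\Theta$ be measurable at the start of a block. Then
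\[
\widehat S-\widehat\I(\theta-\vartheta)=M+O_*(\sqrt\Delta)\big(T'^{-1/2}+|\theta-\vartheta|\big)+\mathcal R,
\]
where
\[
M=\frac1{T'}\sum_ip_\vartheta(X_{t_i})^\top\int_{t_i}^{t_{i+1}}\sigma_t\,dW_t=O_*(T'^{-1/2}),\qquad\mathcal R=O_*(\Delta^{(k+1)/2}).
\]
If $n'\ge n/2$, then also $E|\mathcal R|\le C\Delta^{(k+1)/2+H}$.
\end{lemma}

\begin{proof}
Fix $i$ and take $x=X_{t_i}$. Put $U_t=(X_{t_i+t\Delta}-\phi_t)/\sqrt\Delta$ and $B_t=(W_{t_i+t\Delta}-W_{t_i})/\sqrt\Delta$. With $X$ and $\sigma$ evaluated at $t_i+t\Delta$,
\begin{equation}\label{U}
dU_t=f(t,U_t)\,dt+\sqrt\Delta\,G(X)(\theta-\vartheta)\,dt+\sigma\,dB_t .
\end{equation}
In particular $\sup_t|U_t|=O_*(1)$. By \eqref{duhamel}, $\Psi_\vartheta(X_{t_i},X_{t_{i+1}})$ equals
\[
\sqrt\Delta\int_0^1R_t\sigma\,dB_t+\Delta\int_0^1R_tG(X)\,dt\,(\theta-\vartheta)+\Delta\int_0^1\big[\rho(t,U_t)-\rho(t,\sqrt t\,U_1)\big]dt .
\]
Multiply by $p_\vartheta(x)^\top/T'$ and sum over $i$. By Burkholder's inequality the first term gives $M+O_*(\Delta T'^{-1/2})$, with $M=O_*(T'^{-1/2})$. The second gives $(\widehat\I+O_*(\sqrt\Delta))(\theta-\vartheta)$.

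In the third term, \eqref{orth} lets us replace $\rho$ by $\rho_k$. Let $\bar\sigma_i=\Delta^{-1}\int_{t_{i-1}}^{t_i}\sigma_sds$, which is $\mathcal F_{t_i}$-measurable. Let $\mathcal R$ be the error made in the sum by replacing $U$ with $\bar\sigma_iB$. After this replacement the summands are martingale differences, because $B_t$ and $\sqrt tB_1$ have the same law given $\mathcal F_{t_i}$. Their total is $O_*(\Delta^{(k+1)/2}/\sqrt{n'})=O_*(\sqrt\Delta\,T'^{-1/2})$.

Lemma \ref{taylor} gives $\mathcal R=O_*(\Delta^{(k+1)/2})$. For the last claim, put
\[
\omega_i^2=\frac1\Delta\int_{t_i}^{t_{i+1}}E|\sigma_t-\bar\sigma_i|^2dt\le\frac1{\Delta^2}\int_0^{2\Delta}\!\!\int_{t_{i-1}}^{t_i}E|\sigma_{s+u}-\sigma_s|^2ds\,du .
\]
By \eqref{adm}, $\sum_{1\le i<n}\omega_i^2\le Cn\Delta^{2H}$. By \eqref{U}, $\|U_t-\bar\sigma_iB_t\|_{L^2}\le C(\omega_i+\sqrt\Delta)$. Lemma \ref{taylor} and the Cauchy--Schwarz inequality now give
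\[
E|\mathcal R|\le C\Delta^{(k+1)/2}\frac1{n'}\sum_i(\omega_i+\sqrt\Delta)\le C\Delta^{(k+1)/2+H}.\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Let $k\ge1$. Assume that $\theta_0$ is $k$-regular and $\I_k$ is invertible. There is a neighbourhood $\Theta_0$ of $\theta_0$ such that, for large $n$,
\begin{equation}\label{risk}
\sup_{\theta\in\Theta_0}\ \sup_{P\in\PP_\theta}E\,\sqrt T\,|\widehat\theta_{n,k}-\theta|\le C(1+r_{k+1}).
\end{equation}
Along every local sequence,
\[
d_W\big(\sqrt T(\widehat\theta_{n,k}-\theta_n),\mathcal N(0,\I_k^{-1})\big)\le Cr_{k+1}+o(1).
\]
\end{theorem}

\begin{proof}
We first bound $\widehat\I$ from below. As $\I_k$ is invertible, there are points $x^1,\dots,x^m$ such that $\Pi_k$ is continuous at each $(\theta_0,x^l)$ and the kernels of the $p_{\theta_0}(x^l)$ intersect in $\{0\}$. By continuity there are $c,\eta>0$ and balls $O_l\ni x^l$ with the following property. For each unit vector $e$ there is $l$ such that
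\[
|G(x)e|\ge|p_\vartheta(x)e|\ge c\qquad(x\in O_l,\ |\vartheta-\theta_0|\le2\eta).
\]
We may assume that the $2\eta$-ball about $\theta_0$ lies in $\Theta$. Let $\Theta_0$ be the $\eta$-ball, and let $\theta\in\Theta_0$. Suppose that a block visits each $O_l$ with at least the frequency given by Lemma \ref{ergodic}(ii). Then $\widehat\I\ge c_0\Id$ for a constant $c_0>0$. This holds for order $k$ when $|\vartheta-\theta_0|\le2\eta$, and for order $1$ with any $\vartheta$.

Let $\mathcal G$ be the event that, in all $k+3$ blocks, these frequency bounds hold and $|\widehat S-\widehat\I(\theta-\vartheta)|\le c_0\eta$. Since $T_0\ge\sqrt T$, Lemmas \ref{ergodic} and \ref{score} give
\begin{equation}\label{bad}
P(\mathcal G^c)\le C(T^{-1/4}+\Delta^{1/2})^{k+4}\le C(T^{-1}+\Delta^{(k+2)/2}).
\end{equation}
On $\mathcal G$, induction on $j$ shows that $\widehat\I\ge c_0\Id$ in block $j$, that no projection onto $\Theta$ is needed, and that
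\[
\vartheta_j-\theta=\widehat\I^{-1}\big(\widehat S-\widehat\I(\theta-\vartheta_{j-1})\big),\qquad|\vartheta_j-\theta|\le\eta .
\]
Here $\vartheta_0$ denotes the starting point. A second induction, using Lemma \ref{score}, gives
\[
\mathbf 1_{\mathcal G}|\vartheta_j-\theta|=O_*\big(T_0^{-1/2}+\Delta^{(j-1)/2}\big),\qquad1\le j\le k+2 .
\]
Now apply Lemma \ref{score} to the final block. Using \eqref{bad}, $T_0\ge T\sqrt\Delta$, $H\le1/2$ and the boundedness of $\Theta$, we get
\begin{equation}\label{lin}
E\big|\sqrt T(\widehat\theta_{n,k}-\theta)-\mathbf 1_{\mathcal G}\widehat\I^{-1}\sqrt TM\big|\le C\big(T^{-1/2}+\Delta^{1/4}+r_{k+1}\big).
\end{equation}
The variable $\mathbf 1_{\mathcal G}\widehat\I^{-1}\sqrt TM$ is $O_*(1)$, which proves \eqref{risk}.

Along a local sequence, $\vartheta_{k+2}\to\theta_0$ in probability. The function $(\vartheta,x)\mapsto p_\vartheta^\top p_\vartheta(x)$ has quadratic growth and is continuous at $(\theta_0,x)$ for $\mu$-almost every $x$. Hence $\widehat\I\to\I_k$ in probability, by Lemma \ref{ergodic}(i) and (iii). By \eqref{local}, the conditional covariances of the increments of $\sqrt{T'}M$ add up to
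\[
\frac1{n'}\sum_ip_{\vartheta_{k+2}}(X_{t_i})^\top A_i\,p_{\vartheta_{k+2}}(X_{t_i})=\widehat\I+o_P(1).
\]
Their fourth moments add up to $O(1/n)$. The martingale central limit theorem shows that $\mathbf 1_{\mathcal G}\widehat\I^{-1}\sqrt TM$ converges in law to $\mathcal N(0,\I_k^{-1})$. It is bounded in $L^2$, so it also converges in $d_W$. We conclude by \eqref{lin}.
\end{proof}

\section{Aliasing of the drift}

By \eqref{duhamel} and Lemma \ref{taylor}, changing the hidden moment $\int_0^1E\pi_a(t,U_t)dt$ has the same effect on the mean of the next observation as a change of drift in the direction $V_a$. We shall prescribe all these moments while controlling the \emph{entire} law of the next observation. To do so, we choose the endpoint first, as a function of a measure-preserving but anticipating transformation of the noise. We then solve a backward equation to obtain an adapted path that leads to it.

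Let $\ell_0=1,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\xi_l=\int_0^1\ell_l\,dB\in\R^d$. Write $\xi=(\xi_0,\dots,\xi_N)$, and let $\gamma$ be its standard Gaussian density.

\begin{lemma}\label{fields}
Let $k\ge2$. There are $N$ and smooth vector fields $F^a=(F^a_0,\dots,F^a_N)$ on $\R^{d(N+1)}$, $a\in\mathcal A_k$, bounded with all their derivatives, such that $\mathrm{div}(\gamma F^a)=0$ and
\[
E\Big[F_0^{a'}(\xi)\cdot\int_0^1\nabla_u\pi_a(t,B_t)\,dt\Big]=\mathbf 1_{\{a=a'\}},\qquad a,a'\in\mathcal A_k .
\]
\end{lemma}

\begin{proof}
Consider all fields $F$ with the stated smoothness and $\mathrm{div}(\gamma F)=0$, for all $N$. They form a vector space, since a field extends to larger $N$ by adding zero components. The expectations above define a linear map from this space to $\R^{\mathcal A_k}$. We must show that it is onto.

If it is not, there is a nonzero polynomial $Q=\sum c_a\pi_a$ such that $\Gamma=\int_0^1\nabla_uQ(t,B_t)dt$ satisfies $E[F_0(\xi)\cdot\Gamma]=0$ for every $F$. Let $s$ be the $i$th coordinate of $\xi_0$, and let $s'$ be any coordinate of $(\xi_1,\dots,\xi_N)$. For $\psi\in C_c^\infty$, take the field whose $s$-component is $\gamma^{-1}\partial_{s'}\psi$, whose $s'$-component is $-\gamma^{-1}\partial_s\psi$, and whose other components vanish. This gives
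\[
\int E[\Gamma^i\mid\xi=z]\,\partial_{s'}\psi(z)\,dz=0 .
\]
So $E[\Gamma\mid\xi]$ depends only on $\xi_0=B_1$. Letting $N\to\infty$ gives $\Gamma=E[\Gamma\mid B_1]$, which is a polynomial in $B_1$.

Both sides of this identity are continuous functions of the path, and Wiener measure has full support. It therefore holds for every continuous path $\omega$ starting at $0$. Differentiating in a direction $h$ with $h_0=h_1=0$ gives $\int_0^1\nabla_u^2Q(t,\omega_t)h_t\,dt=0$. As $\omega$ and $h$ are arbitrary, $\nabla_u^2Q=0$. Every monomial of $Q$ has degree at least two in $u$, so $Q=0$, a contradiction.
\end{proof}

\begin{lemma}\label{step}
Let $b$ be as in Section 2, let $k\ge2$ and let $\mathcal K$ be compact. There are $c,C>0$ with the following property. Let $\Delta\le c$, $x\in\mathcal K$, $y\in\R^{\mathcal A_k}$ with $|y|\le c$, and let $\beta$ be a $C^1$ vector field with $\|\beta\|_\infty\le1$ and $\|\nabla\beta\|_\infty\le1$. Put
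\[
\zeta=\sum_{a\in\mathcal A_k}\Delta^{w(a)/2}y_aV_a(x),\qquad\varepsilon=|y|+\sqrt\Delta\,\|\beta\|_\infty+\Delta .
\]
Then there are $v\in\R^d$ and an adapted process $Z$ such that the following hold.
\begin{enumerate}[(i)]
\item If $U_0=0$ and $dU_t=f(t,U_t)dt+Z_tdB_t$, then $\phi_1+\sqrt\Delta\,U_1$ has exactly the law of $Y_\Delta$, where $Y_0=x$ and $dY_t=(b(Y_t)+\beta(Y_t)+v)dt+dW_t$.
\item $|v-\zeta|\le C\big(\Delta|\zeta|+\Delta^{(k+1)/2}|y|+\|\beta\|_\infty\big)$.
\item $|Z_t-\Id|\le C\varepsilon$, and $\int_0^{1-u}E|Z_{t+u}-Z_t|^2dt\le C\varepsilon^2u$ for $0<u<1$.
\item $\big|E\int_0^1Z_tZ_t^\top dt-\Id\big|\le C\sqrt\Delta$.
\end{enumerate}
The vector $v$ is continuous in $(x,y)$, and $Z$ can be chosen jointly measurable in $(x,y,t,B)$. The constants are uniform over $b=b_\theta$, $\theta\in\Theta$. If $b$ is bounded, one can take $\mathcal K=\R^d$.
\end{lemma}

\begin{proof}
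\emph{Step 1: the endpoint.} Let $z=(\kappa,\nu)\in\R^{\mathcal A_k}\times\R^d$ with $|z|\le1$. Let $\mathcal T_\kappa$ be the time-one flow of $\sum_a\kappa_aF^a$. By Liouville's theorem it preserves the law of $\xi$. Uniformly on $\R^{d(N+1)}$, we have $|\nabla\mathcal T_\kappa-\Id|\le C|\kappa|$ and
\begin{equation}\label{flow}
\mathcal T_\kappa-\mathcal T_{\kappa'}=\sum_a(\kappa_a-\kappa'_a)F^a+O\big((|\kappa|+|\kappa'|)|\kappa-\kappa'|\big).
\end{equation}
The process
\[
B^\kappa_t=B_t+\sum_{l=0}^N(\mathcal T_\kappa(\xi)-\xi)_l\int_0^t\ell_l(s)\,ds
\]
has the law of $B$, because $B-\sum_{l\le N}\xi_l\int_0^\cdot\ell_l$ is independent of $\xi$. Also $B_1^\kappa=\mathcal T_\kappa(\xi)_0$. Put $\tilde f(t,u)=f(t,u)+\sqrt\Delta\,\beta(\phi_t+\sqrt\Delta u)$, so that $|\nabla_u\tilde f|\le C\Delta$. Solve, path by path,
\[
\tilde U^z_t=\int_0^t\tilde f(s,\tilde U_s^z)\,ds+\nu t+B^\kappa_t .
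\]
For every $\kappa$, the variable $\phi_1+\sqrt\Delta\,\tilde U_1^z$ has the law required in (i), with $v=\nu/\sqrt\Delta$.

\emph{Step 2: the hidden moments.} Let $(U^z,Z^z)$ solve \eqref{bsde} in the filtration of $B$, with $\eta=\tilde U^z_1$. Let $\bar U$ solve $d\bar U_t=f(t,\bar U_t)dt+dB_t$ with $\bar U_0=0$. Then $\bar U_t-B_t=O_*(\Delta)$. Gronwall's lemma, \eqref{flow} and \eqref{stab} give the almost sure bounds
\begin{gather}
|U^z_t-\bar U_t|\le C\big(|z|+\sqrt\Delta\,\|\beta\|_\infty\big),\label{close}\\
U_t^z-U_t^{z'}=\nu-\nu'+\sum_a(\kappa_a-\kappa_a')E_tF_0^a(\xi)+O\big((|z|+|z'|+\Delta)|z-z'|\big).\label{diff}
\end{gather}
Define
\[
\Phi(z)=\Big(\Big(\int_0^1E\big[\pi_a(t,U_t^z)-\pi_a(t,\bar U_t)\big]dt\Big)_{a\in\mathcal A_k},\ U_0^z\Big).
\]
By \eqref{close}, $|\Phi(0)|\le C\sqrt\Delta\|\beta\|_\infty$. By \eqref{close} and \eqref{diff},
\[
\pi_a(t,U^z_t)-\pi_a(t,U^{z'}_t)=\nabla_u\pi_a(t,B_t)\cdot(U^z_t-U^{z'}_t)+O_*\big((|z|+|z'|+\sqrt\Delta)|z-z'|\big).
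\]
Integrating $\mathrm{div}(\gamma F^a)=0$ against linear functions shows that $EF_0^a(\xi)=0$. With Lemma \ref{fields} we obtain
\[
|\Phi(z)-\Phi(z')-\mathsf A(z-z')|\le C(|z|+|z'|+\sqrt\Delta)|z-z'|,\qquad
\mathsf A=\begin{pmatrix}\Id&*\\0&\Id\end{pmatrix},
\]
where $\mathsf A$ depends only on $d$ and $k$. For small $c$, the map $z\mapsto z-\mathsf A^{-1}(\Phi(z)-(y,0))$ is thus a $\frac12$-contraction of a fixed small ball into itself. Its fixed point satisfies
\begin{equation}\label{fixed}
\Phi(z)=(y,0),\qquad|z|\le C\big(|y|+\sqrt\Delta\,\|\beta\|_\infty\big).
\end{equation}
Take $Z=Z^z$ and $v=\nu/\sqrt\Delta$. Since $U_0^z=0$, we have $U=U^z$, and (i) holds. The contraction depends continuously on $(x,y)$, so its fixed point does too. Then $Z$ is continuous in $(x,y)$ as an element of the $L^2$ space of progressive processes, and it has a jointly measurable version.

\emph{Step 3: the value of $v$.} Apply \eqref{duhamel} to $U^z$ and to $\bar U$, take expectations and subtract. By Lemma \ref{taylor}, \eqref{close} and \eqref{fixed},
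\[
R_1E[\tilde U_1^z-\bar U_1]=\sqrt\Delta\,\Big(\zeta+O\big(\Delta^{(k+1)/2}(|y|+\|\beta\|_\infty)\big)\Big).
\]
This is the only place where $x\in\mathcal K$ is used. The law of $\tilde U^z$ does not depend on $\kappa$, so we may compute the left side with $\kappa=0$. By Gronwall's lemma it equals $\nu+O(\Delta|\nu|+\sqrt\Delta\|\beta\|_\infty)$. Dividing by $\sqrt\Delta$ gives (ii).

\emph{Step 4: the volatility.} The variable $\tilde U_1^z$ is a continuously Fr\'echet differentiable function of the path $B$, with bounded derivative. Let $\tilde K$ be the fundamental matrix of $\nabla_u\tilde f(t,\tilde U_t^z)$. The chain rule gives
\[
D_s\tilde U_1^z=\tilde K_1\tilde K_s^{-1}+\sum_{l,l'\le N}\Big(\int_0^1\tilde K_1\tilde K_t^{-1}\ell_l(t)\,dt\Big)\big(\nabla\mathcal T_\kappa(\xi)-\Id\big)_{ll'}\,\ell_{l'}(s).
\]
By \eqref{Z}, $Z_s=\Id+E_s\Xi_s$, where $\Xi_s=K_sK_1^{-1}D_s\tilde U_1^z-\Id$. The formula above shows that $|\Xi_s|+|\dot\Xi_s|\le C(|\kappa|+\Delta)\le C\varepsilon$. This proves the first part of (iii).

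For $\Upsilon\in L^2$, orthogonality of martingale increments gives
\[
\int_0^{1-u}E|(E_{s+u}-E_s)\Upsilon|^2ds=\int_0^{1-u}\big(E|E_{s+u}\Upsilon|^2-E|E_s\Upsilon|^2\big)ds\le uE|\Upsilon|^2 .
\]
Apply this to $\Xi_0$ and to each $\dot\Xi_t$ in
\[
Z_{s+u}-Z_s=E_{s+u}(\Xi_{s+u}-\Xi_s)+(E_{s+u}-E_s)\Big(\Xi_0+\int_0^s\dot\Xi_t\,dt\Big).
\]
Minkowski's inequality gives the second part of (iii). Finally,
\[
\int_0^1Z_t\,dB_t=\tilde U_1^z-\int_0^1f(t,U_t^z)\,dt=B_1^\kappa+\nu+O_*(\sqrt\Delta).
\]
Taking covariances gives (iv).
\end{proof}

We now join these steps. Let $x\mapsto y(x)$ be a Borel map on $\mathcal K$. If $X_{t_i}=x\in\mathcal K$, put $\sigma_{t_i+t\Delta}=Z_t$ for $0\le t<1$, where $Z$ is built from $(x,y(x))$ and $B_t=(W_{t_i+t\Delta}-W_{t_i})/\sqrt\Delta$. Otherwise put $\sigma=\Id$ and $v=0$ on that step. Together with $dX_t=b(X_t)dt+\sigma_tdW_t$, this defines $X$ and $\sigma$ recursively.

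\begin{lemma}\label{join}
There is $c>0$ such that, if $\Delta\le c$ and $\sup|y|+\|\beta\|_\infty\le c\Delta^H$, then $\sigma$ is admissible and $|A_i-\Id|\le C\sqrt\Delta$. Moreover $(X_{t_i})_{i\ge0}$ has the same law as $(Y_{t_i})_{i\ge0}$, where $Y_0=0$ and
\begin{equation}\label{Y}
dY_t=\big(b(Y_t)+\beta(Y_t)+v(Y_{t_i})\big)dt+dW_t,\qquad t_i\le t<t_{i+1}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{step}(i), the two samples are Markov chains with the same kernel. The bound on $A_i$ is (iv). Let $\bar\varepsilon=\sup_x\varepsilon\le(c+\sqrt c)\Delta^H$. By (iii), $|\sigma_t-\Id|\le C\bar\varepsilon$. For $u\le\Delta$, each step contributes at most $C\bar\varepsilon^2u$ to the integral in \eqref{adm}. This includes the times $t$ for which $[t,t+u]$ contains a grid point. Hence, for all $u\le1$,
\[
\int_0^SE|\sigma_{t+u}-\sigma_t|^2dt\le CS\bar\varepsilon^2\min(1,u/\Delta)\le CS\bar\varepsilon^2(u/\Delta)^{2H}.
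\]
Both parts of \eqref{adm} follow when $c$ is small.
\end{proof}

The next theorem concerns a single drift and does not assume \eqref{diss}.

\begin{theorem}\label{alias}
Let $b$ be smooth and periodic in each coordinate, with $\mathcal V_k(x)=\R^d$ for all $x$. There is $c>0$ with the following property. For every $\Delta\le c$ and every $C^1$ field $\beta$ with
\[
\|\beta\|_\infty\le c\Delta^{k/2+H},\qquad\|\nabla\beta\|_\infty\le1,
\]
there is an admissible $\sigma$ such that the solutions, started at $0$, of
\[
dX_t=b(X_t)\,dt+\sigma_t\,dW_t\qquad\text{and}\qquad dY_t=(b+\beta)(Y_t)\,dt+dW_t
\]
have exactly the same law on the grid $\{i\Delta:i\ge0\}$.
\end{theorem}

\begin{proof}
By periodicity, the matrix $(V_a(x))_{a\in\mathcal A_k}$ has a bounded continuous right inverse. So each $\zeta\in\R^d$ can be written as in Lemma \ref{step}, with $y=y(x,\zeta)$ continuous and $|y|\le C\Delta^{-k/2}|\zeta|$. Part (ii) becomes
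\[
|v-\zeta|\le C_1\big(\sqrt\Delta\,|\zeta|+\|\beta\|_\infty\big).
\]
On the ball $|\zeta|\le2C_1\|\beta\|_\infty$ we have $|y|\le Cc\Delta^H$. For small $c$, the continuous map $\zeta\mapsto\zeta-v$ sends this ball into itself. By Brouwer's theorem, $v=0$ for some $\zeta$ in the ball. The lexicographically smallest such $\zeta$ is a Borel function of $x$. Apply Lemma \ref{join}.
\end{proof}

\section{Lower bounds and sharp balance conditions}

Let $P^0$ be the model with $\theta=\theta_0$ and $\sigma=\Id$, and let $Q_n^0$ be the law of its sample. We write $\mathrm{KL}$ for relative entropy.

\begin{lemma}\label{kl}
Let $k\ge2$, $e\in\R^m$ and $\iota>e^\top\I_ke$. There is $c_1>0$ with the following property. For every bounded sequence $0<h_n\le c_1r_k$ there is a local sequence $P_n^1$, with parameters $\theta_0+h_ne/\sqrt T$, whose sample law $Q_n^1$ satisfies
\[
\mathrm{KL}(Q_n^0\,|\,Q_n^1)\le\iota h_n^2/2\qquad\text{for large }n .
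\]
\end{lemma}

\begin{proof}
Put $g=Ge$, and let $V_a^0$ be the fields built from $b_{\theta_0}$. The Moore--Penrose inverse gives Borel functions $c_a$ with $(\Id-\Pi_k(\theta_0,\cdot))g=\sum_ac_aV_a^0$. Replace all the $c_a$ by zero outside the set $\{|x|\le K,\ \max_a|c_a(x)|\le K\}$. By dominated convergence, for large $K$ the function $g_*=g-\sum_ac_aV_a^0$ satisfies $\int|g_*|^2d\mu<\iota$.

Let $\tau=h_n/\sqrt T$. Use the construction of Section 4 with
\[
b=b_{\theta_0+\tau e},\qquad\beta=0,\qquad\mathcal K=\{|x|\le K\},\qquad y_a(x)=-\tau\Delta^{-w(a)/2}c_a(x).
\]
Then $|y|\le C\tau\Delta^{-k/2}=C(h_n/r_k)\Delta^H$. For small $c_1$, Lemma \ref{join} yields a local sequence $P_n^1$. By Lemma \ref{step}(ii), uniformly in $x$,
\[
v(x)=-\tau\sum_ac_a(x)V_a^0(x)+O\big(\tau(\sqrt\Delta+\tau)\big).
\]
The law $Q_n^1$ is also the sample law of \eqref{Y}, which has unit volatility and drift $b_{\theta_0}(Y_t)+\tau g(Y_t)+v(Y_{t_i})$. Sampling cannot increase relative entropy. So Girsanov's theorem gives
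\begin{align*}
\mathrm{KL}(Q_n^0\,|\,Q_n^1)&\le\frac12\sum_{i<n}\int_{t_i}^{t_{i+1}}E^0|\tau g(X_t)+v(X_{t_i})|^2dt\\
&=\frac{h_n^2}2\Big(\frac1n\sum_{i<n}E^0|g_*(X_{t_i})|^2+o(1)\Big).
\end{align*}
Under $P^0$ the law of $X_t$ tends to $\mu$ in total variation and has bounded moments. The last average therefore tends to $\int|g_*|^2d\mu<\iota$.
\end{proof}

\begin{theorem}\label{lower}
Let $k\ge2$. No regularity of $\theta_0$ is assumed.
\begin{enumerate}[(a)]
\item Let $\mathcal Z$ be a random vector with covariance $\Sigma$. Suppose that $\I_k$ is singular, or that $\Sigma-\I_k^{-1}$ is not positive semidefinite. Then there are $c>0$ and two local sequences such that, for large $n$, every estimator $\bar\theta_n$ satisfies
\[
d_W\big(\sqrt T(\bar\theta_n-\theta_n),\mathcal Z\big)\ge c\min(1,r_k)
\]
under at least one of them.
\item If $\I_k$ is singular and $r_k\to\infty$, then for every $K>0$ and every neighbourhood $\Theta_0$ of $\theta_0$,
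\[
\liminf_{n\to\infty}\ \inf_{\bar\theta_n}\ \sup_{\theta\in\Theta_0}\ \sup_{P\in\PP_\theta}P\big(\sqrt T\,|\bar\theta_n-\theta|\ge K\big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) There are $u,e\in\R^m$ with $u\cdot e=1$ and $(u^\top\Sigma u)(e^\top\I_ke)<1$. If $\I_k$ is singular, take $u=e$ to be a unit vector in its kernel. Otherwise take $u$ with $u^\top\Sigma u<u^\top\I_k^{-1}u$, and $e=\I_k^{-1}u/(u^\top\I_k^{-1}u)$.

Choose $s>0$ and $\iota$ with $s^2>u^\top\Sigma u$, $\iota>e^\top\I_ke$ and $s\sqrt\iota<1$. Choose a smooth $\varphi$ such that $\varphi'$ has compact support, $0\le\varphi'\le1$, and
\[
\delta:=E\varphi'(u\cdot\mathcal Z)-s\sqrt\iota>0 .
\]
Let $h=c_2\min(1,r_k)$ with $c_2\le\min(1,c_1)$, and take $P_n^1$ from Lemma \ref{kl}. Let $d_n$ be the larger of the two Wasserstein distances under $P^0$ and $P_n^1$. We may assume $d_n\le1$.

Consider the bounded statistic $F=\varphi(\sqrt T\,u\cdot(\bar\theta_n-\theta_0))$. Since $\varphi$ and $\varphi^2$ are Lipschitz,
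\begin{align*}
E^1F-E^0F&\ge E\varphi(u\cdot\mathcal Z+h)-E\varphi(u\cdot\mathcal Z)-Cd_n\ge h(s\sqrt\iota+\delta)-C(h^2+d_n),\\
\mathrm{Var}^1F&\le\mathrm{Var}\,\varphi(u\cdot\mathcal Z+h)+Cd_n\le s^2+Cd_n .
\end{align*}
On the other hand, the entropy inequality with $\lambda=h\sqrt\iota/s$ gives
\begin{align*}
\lambda(E^1F-E^0F)&\le\mathrm{KL}(Q_n^0\,|\,Q_n^1)+\log E^1\exp\big(-\lambda(F-E^1F)\big)\\
&\le\frac{\iota h^2}2+\frac{\lambda^2}2(s^2+Cd_n)+C\lambda^3 .
\end{align*}
Thus $E^1F-E^0F\le hs\sqrt\iota+C(h^2+d_n)$. Comparing the two bounds gives $\delta h\le C(h^2+d_n)$, where $C$ depends neither on $c_2$ nor on the estimator. For small $c_2$ we obtain $d_n\ge ch$.

(b) Apply Lemma \ref{kl} with a unit vector $e\in\ker\I_k$, any $\iota>0$, and $h_n=2K$. This is allowed for large $n$, since $r_k\to\infty$. By Pinsker's inequality the two sample laws are within $K\sqrt\iota$ in total variation. The events $\{\sqrt T|\bar\theta_n-\theta|<K\}$ for the two parameter values are disjoint. So one of the two error probabilities is at least $(1-K\sqrt\iota)/2$. Let $\iota\to0$.
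\end{proof}

Say that an estimator \emph{has limit $\mathcal Z$} if $d_W(\sqrt T(\bar\theta_n-\theta_n),\mathcal Z)\to0$ along every local sequence. Say that it is \emph{$\sqrt T$-consistent near $\theta_0$} if, for some neighbourhood $\Theta_0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}\ \sup_{P\in\PP_\theta}P\big(\sqrt T\,|\bar\theta_n-\theta|\ge K\big)=0 .
\]

\begin{theorem}\label{sharp}
Let $k\ge1$. Assume that $\theta_0$ is $k$-regular and $\I_k$ is invertible.
\begin{enumerate}[(a)]
\item Suppose that $\I_{k+1}\ne\I_k$. An estimator with limit $\mathcal N(0,\I_k^{-1})$ exists if and only if $n\Delta^{k+2+2H}\to0$.
\item Suppose that $\I_{k+1}$ is singular. An estimator that is $\sqrt T$-consistent near $\theta_0$ exists if and only if $n\Delta^{k+2+2H}$ is bounded.
\item Suppose that $k\ge2$, $\liminf n\Delta^{k+1+2H}>0$ and $n\Delta^{k+2+2H}\to0$. Then every square integrable limit of an estimator has covariance at least $\I_k^{-1}$, and $\widehat\theta_{n,k}$ attains this bound.
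\end{enumerate}
\end{theorem}

\begin{proof}
The existence claims follow from Theorem \ref{upper}. In (a) we have $\I_{k+1}\le\I_k$ and $\I_{k+1}\ne\I_k$. Hence either $\I_{k+1}$ is singular, or $\I_k^{-1}-\I_{k+1}^{-1}$ is not positive semidefinite. Theorem \ref{lower}(a), at order $k+1$, then forces $r_{k+1}\to0$. For (b), apply Theorem \ref{lower}(b) along a subsequence on which $r_{k+1}\to\infty$. The bound in (c) is Theorem \ref{lower}(a) at order $k$.
\end{proof}

Applied at the first $k$ with $\I_{k+1}\ne\I_1$, part (a) says exactly when not knowing the volatility costs nothing.

\begin{remark}\label{examples}
The matrices $\I_k$ are easy to compare in examples.
\begin{enumerate}[(i)]
\item \emph{Affine drift.} All $V_a$ vanish, so $\I_k=\I_1$ for every $k$. If $\I_1$ is invertible, Theorem \ref{upper} gives efficiency as soon as $n\Delta^p\to0$ for some $p$.

\item \emph{A perturbed OU process.} Let $d=1$, $\Theta\subset(0,\infty)$ and $b_\theta(x)=-\theta x+\delta\sin x$, with $\delta\ne0$ known. Then $b_\theta''\ne0$ almost everywhere, so $\I_1>0=\I_2$. However small $\delta$ is, efficiency is possible exactly when $n\Delta^{3+2H}\to0$, and $\sqrt T$-consistency exactly when $n\Delta^{3+2H}$ is bounded.

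\item \emph{Arbitrarily many steps.} Let $d\geq2$ and $b_\theta(x)=-x+\theta\,(0,q(x_1))$, with $\theta_0\ne0$ and $q_l(s)=1+\sin^{l+1}s$ for $1\le l<d$. Since $\mathrm{ad}_b(0,\psi(x_1))=(0,\psi-x_1\psi')$,
\[
\mathcal V_k(x)=\{0\}\times\mathrm{span}\{q''(x_1),\dots,q^{(k)}(x_1)\}.
\]
At $x_1=0$ and for $k\le d$, these derivatives span the first $k-1$ coordinate vectors of $\R^{d-1}$, and $|\Pi_kG|^2=d-k$. By continuity near $x_1=0$ and analyticity, $\theta_0$ is $k$-regular and
\[
\I_1>\I_2>\dots>\I_d=0 .
\]
So information is lost at each of $n\Delta^{3+2H}\asymp1,\ \dots,\ n\Delta^{d+1+2H}\asymp1$.

\item \emph{The brackets are needed.} Let $b_\theta(x)=(-x_1,\ \sin x_1-x_2,\ \theta+x_2-x_3)$. All derivatives of order at least two point along the second axis. The third axis first appears in $\mathrm{ad}_b\partial_1^2b$, which has weight $4$. Hence $\I_1=\I_2=\I_3=1$ and $\I_4=0$. The threshold is $n\Delta^{5+2H}\asymp1$, although the equation containing $\theta$ is linear.
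\end{enumerate}
\end{remark}

\begin{remark}
The lower bounds are minimax statements over the class \eqref{adm}. The least favourable volatilities vary within each sampling interval, as an intraday pattern does for daily data, and a smaller class may allow weaker conditions. The covariance bounds are computed at unit volatility, while \eqref{risk} holds over the whole class.
\end{remark}

\end{document}
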